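# REGULAR EXTREMALS AND SHORT VERIFICATION FUNCTIONS FOR FREE END-POINT CONTROL PROBLEMS WITH RANDOMLY PERTURBED COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fixed time, free end-point control problems in $R^n$ are considered, with bounded $C^2$ data, an arbitrary compact control set and no state constraints. A term linear in the state and control is added to the running cost. Its coefficients are $\sigma$ times a fractional Brownian motion of any index $\alpha\in(0,1)$.

Almost surely, the Maximum Principle for the perturbed problem determines the control almost everywhere, and the normal extremals form a locally Lipschitz flow. With probability $1-\delta$ the cost grows quadratically, in $L^1$, about a unique optimal control, with a constant polynomial in $1/\sigma\delta$. No convexity, controllability or second order condition is assumed.

An algorithm is then given which returns, for the perturbed problem, a control and a verification function proving it globally optimal to within $\varepsilon$. With probability $1-\delta$ it uses at most $(C/\sigma\delta)^{cn}\log(2/\varepsilon)$ extremal arcs, where $c$ depends only on $\alpha$. Without perturbation, order $\varepsilon^{-n/2}$ evaluations of the data can be necessary, and an exponent of $\sigma$ proportional to $n$ cannot be avoided.

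## NOTATION

Controls $u\in R^m$ carry the maximum norm, and the covectors $p$ acting on them carry the dual norm. Other norms are Euclidean. We write $\|u\|_1=\int_0^1|u|\,dt$. When $u$ is a relaxed control, any expression in $u$ is understood to be averaged against it.

$C$ denotes constants depending on $n$, $m$, $\alpha$, the control set, the initial point and the bounds on the data. Exponents $c$ depend on $\alpha$ alone. Both may change from line to line.

If $M$ is a power of two, we put $t_j=j/M$ and call the intervals $[t_j,t_{j+1}]$ *steps*.

## Chapter 0. INTRODUCTION

A verification function proves that a control is globally optimal, or nearly so. Lewis [Lew], in work shared with Vinter [VL], showed that such proofs always exist: the value of a relaxed problem is the supremum of the lower bounds given by smooth subsolutions of the Bellman equation.

He made two further observations. A verification function serves a single initial point, so it may be much simpler than the Bellman function [Lew, (9.14), §14.4]. An algorithm producing controls and verification functions together would carry its own stopping rule [Lew, §14.3]. He found no way to make such an algorithm efficient.

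Lower bounds are now computed by polynomial methods [LHPT], [OT], and value functions by max-plus methods [FM], [AGL 1]. In the worst case any certified method needs a power of $1/\varepsilon$ that grows with $n$ (see §6.1). Akian, Gaubert and Liu [AGL 2] refine only near optimal trajectories. They obtain exponents independent of $n$ by assuming suitable regularity and growth about the minimizers. For bang-bang problems, growth and stability are likewise derived from assumptions on the switching function [Fe].

Smooth perturbations do not in general produce regular extremals, because the Fuller phenomenon is stable under them [Ku]. Hermes' smoothing [He], discussed in [Lew, §14.2], alters the dynamics.

We show that an arbitrarily small random change of the cost supplies the missing regularity, and that Lewis's scheme then needs only logarithmically many extremal arcs. The change may be Hölder continuous of any prescribed order below one. The result is a smoothed analysis in the sense of Spielman and Teng [ST].

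Several ideas are borrowed.

* Isolating a minimizer by a generic linear term is familiar from [Ma] and [BV]. Brownian covectors select extreme velocities in [BS].
* Regularization of differential equations by noise is developed in [Da] and [CG]. Those results cover discontinuous fields for $\alpha\le 1/2$. Concavity of the Hamiltonian lets us reach every $\alpha<1$.
* The nearest antecedent of our main estimate is the bound of Bass and Burdzy [BB] for Brownian local times on a family of curves. The John–Nirenberg inequality is used for related purposes in [Lê].
* Shrinking corridors go back to [HCKM], and maxima of paraboloids to [FM].

Chapter 1 states the results. Chapter 2 proves the probabilistic estimate on which they rest. Chapters 3 and 4 treat the extremals and the growth of the cost, and chapter 5 the algorithm. The last chapter examines the limits of the results.

## Chapter 1. THE PERTURBED CONTROL PROBLEM

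### §1.1 Formulation

Let $\Omega\subset R^m$ be compact. Let $f(t,x,u)$, $\ell(t,x,u)$ and $\chi(x)$ be $C^2$, and bounded together with their derivatives of orders one and two for $t\in[0,1]$, $x\in R^n$, $u\in\operatorname{co}\Omega$. When the trajectories are bounded, this can be arranged by a cut-off.

Fix $\alpha\in(0,1)$ and $\sigma\in(0,1]$. Put $(b,p)=\sigma W$, where $W$ is a standard fractional Brownian motion in $R^{n+m}$ of Hurst index $\alpha$. The case $\alpha=1/2$ is Brownian motion. Define
$$\ell^*(t,x,u)=\ell(t,x,u)+b(t)\cdot x+p(t)\cdot u .$$
For each realization we have a deterministic problem over relaxed controls:
$$
(S)\quad\begin{cases}\text{minimize } J(u)=\chi(x(1))+\displaystyle\int_0^1\ell^*(t,x,u)\,dt\\[1ex] \text{subject to } \dot x=f(t,x,u),\quad x(0)=x_0,\quad u(t)\in\Omega .\end{cases}
$$
Its value is $\eta$. Let $A$ be a closed cube containing all trajectories from $x_0$.

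Write $z=(x,\lambda)$ and $y=(t,z)$, and put
$$h(y,u)=\ell(t,x,u)+\lambda\cdot f(t,x,u),\qquad H(y,p)=\min_{u\in\Omega}\,[h(y,u)+p\cdot u].$$
The set of minimizers is $\Omega(y,p)$. An *extremal* (always normal) is a solution of
$$\dot x=f(t,x,u),\qquad \dot\lambda=-h_x(t,z,u)-b(t), \tag{1.1}$$
whose relaxed control is supported in $\Omega(t,z(t),p(t))$ for almost every $t$.

**Definition (1.2).** A *verification function* is a function $\psi$ on $[0,1]\times A$ such that $\psi(1,\cdot)\le\chi$ and $\psi(t,x(t))+\int^t\ell^*$ is non-decreasing along every trajectory in $A$.

Such a function satisfies $\psi(0,x_0)\le\eta$. For differentiable $\psi$ the monotonicity is Lewis's inequality for $\phi=-\psi$. Ours will be Lipschitz on each step, with upward jumps between steps.

The following standard facts will be used.

(i) A relaxed free end-point problem with locally Lipschitz terminal cost has a solution. It is an extremal whose final costate lies in the generalized gradient of the terminal cost [Cl, Ch. 5].

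(ii) An upper semi-continuous differential inclusion with non-empty compact convex values and linear growth has a solution through every point [AC, Ch. 2].

(iii) Each component of $W$ is $c_\alpha\int_0^t(t-r)^{\alpha-1/2}d\beta(r)$ plus a process determined by the past of the two-sided Brownian motion $\beta$ before time $0$ [MV]. Hence, given the past up to time $a$, $W(t)$ is Gaussian with covariance a fixed multiple of $(t-a)^{2\alpha}I$. The Hölder norms of $W$ of orders below $\alpha$ have moments of all orders.

### §1.2 The Results

**Theorem (1.3).** *Almost surely the following hold.*

*(a) Along every Lipschitz path $z(\cdot)$, the set $\Omega(t,z(t),p(t))$ is a single point for almost every $t$. In particular every extremal has an ordinary control.*

*(b) Exactly one extremal passes through each $(t,z)$. The extremal, and its control in $L^1$, depend on $z$ in a locally Lipschitz manner.*

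**Theorem (1.4).** *Let $0<\delta<1$. With probability at least $1-\delta$, (S) has a unique solution $\bar u$, and every relaxed control satisfies*
$$J(u)\ge\eta+\|u-\bar u\|_1^2/K_0,\qquad K_0=(C/\sigma\delta)^c .$$

**Theorem (1.5).** *Given $\varepsilon\in(0,1]$ and the bounds on the data, the algorithm of §5.2 almost surely stops. It returns a control $u$ and a verification function $\psi$ with*
$$\psi(0,x_0)\le\eta\le J(u)\le\psi(0,x_0)+\varepsilon .$$
*With probability at least $1-\delta$ the following hold for all $\varepsilon$ at once, where $Z=(C/\sigma\delta)^{cn}$.*

*(a) The algorithm integrates at most $Z\log(2/\varepsilon)$ arcs and evaluates $\chi,\nabla\chi$ at no more points than this. At each time, $\psi$ is a maximum of at most this many explicit functions. The remaining work is at most $Z\log^3(2/\varepsilon)$ quadratures and arithmetic operations.*

*(b) Suppose that the $C^{\alpha/2}$ norm of $(b,p)$ is supplied. Suppose also that the data, their $x$-gradients, $b$, $p$, $H$ and a point of $\Omega(y,p)$ can be evaluated at unit cost. Then arcs may be replaced by Euler polygons, with the same guarantee, at a total cost of at most $Z\varepsilon^{-3/\alpha}$ evaluations and real arithmetic operations.*

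The bounds returned are valid whenever the algorithm stops. Only the work depends on the favourable event.

## Chapter 2. THE TIME SPENT NEAR A SWITCH

### §2.1 Second Differences of the Hamiltonian

Define
$$d(y,p,u)=h(y,u)+p\cdot u-H(y,p)\ge0,$$
$$B(y,p;s)=\sum_{i=1}^m\big[2H(y,p)-H(y,p+se_i)-H(y,p-se_i)\big].$$

Until corollary (2.7), $Y$ is any compact subset of $R^{2n+1}$, and $h$ is any continuous function on $Y\times\Omega$ satisfying
$$|h(y,u)-h(y,v)-h(y',u)+h(y',v)|\le|y-y'|\,|u-v| . \tag{2.1}$$
Let $o_s(y,p)$ be the diameter of the union of the sets $\Omega(y',p')$ over $y'\in Y$, $|y'-y|\le s$, $|p'-p|\le s$.

**Lemma (2.2).**

*(a) $B$ is convex and non-decreasing in $s\ge0$, and $0\le B\le ms\operatorname{diam}\Omega$.*

*(b) $s|u-v|\le d(y,p,u)+d(y,p,v)+B(y,p;s)$ for $u,v\in\Omega$.*

*(c) If $u\in\Omega(y,p)$ and $u'\in\Omega(y',p')$, then $d(y,p,u')\le(|y-y'|+|p-p'|)\,|u-u'|$. Consequently $o_s(y,p)\le B(y,p;4s)/s$.*

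*(d) If $|y-y'|\le s$, then $|B(y,p;s)-B(y',p;s)|\le2m\,|y-y'|\,o_s(y,p)$.*

*Parts (a) and (b) do not require (2.1).*

**Proof.** (a) $H$ is concave in $p$, with supergradients in $\operatorname{co}\Omega$.

(b) Use $u$ as a competitor in one of $H(y,p\pm se_i)$ and $v$ in the other. The $i$-th term of $B$ is then at least $s|u_i-v_i|-d(y,p,u)-d(y,p,v)$. The other terms are non-negative.

(c) Subtract the inequality $h(y',u')+p'\cdot u'\le h(y',u)+p'\cdot u$ from the expression for $d(y,p,u')$, and use (2.1). When both distances are at most $s$, part (b) at $4s$ gives $2s|u-u'|\le B(y,p;4s)$.

(d) The difference $H(y',p')-H(y,p')$ lies between the values of $h(y',\cdot)-h(y,\cdot)$ at minimizers for $(y,p')$ and $(y',p')$. For $|p'-p|\le s$, these values all lie in an interval of length $|y-y'|\,o_s(y,p)$. □

### §2.2 An Estimate Uniform over Lipschitz Paths

An optimal extremal depends on the whole of $p$. We therefore need an estimate that holds for all Lipschitz paths simultaneously.

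**Proposition (2.3).** *Let $p$ be a standard fractional Brownian motion in $R^m$, and let $Y$ lie in the ball of radius $L\ge2$. There is $\theta>0$, depending only on $\alpha$, with the following property. If $\tau\le L^{-c}$ is a power of two, then outside an event of probability $C\tau$,*
$$\int_IB(y(t),p(t);s)\,dt\le C\tau^\theta s^2$$
*for all $s>0$, all dyadic intervals $I\subset[0,1]$ of length $\tau$, and all $L$-Lipschitz $y:I\to Y$.*

**Proof.** We compare each scale $s$ with $2s$, through
$$G(y,p)=\frac{B(y,p;s)}{s^2}-\frac{B(y,p;2s)}{4s^2}=\frac1{4s^2}\sum_iD_i^4H(y,p).$$
Here $D_i^4$ is the centred fourth difference in $p_i$ with increment $s$.

*(1) Scales.* Choose $\nu\in(0,1)$ with $\alpha(1+\nu)<1$. Then choose $0<\kappa<\min(\alpha,1/4)$ with
$$\tfrac\nu2\,\big(1-\alpha(1+\kappa)\big)\ge4\kappa . \tag{2.4}$$
Let $s_0$ be the largest power of two with $s_0^{1+\kappa}\le\tau$. We may suppose $\tau$ small.

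For suitable $c$ we have $L\le s_0^{-\kappa/2}$. Outside an event of probability $C\tau$, the $C^{\alpha-\kappa}$ norm of $p$ is also at most $s_0^{-\kappa/2}$.

For dyadic $s\le s_0$, let $w$ be the largest power of two not exceeding $s^{1+\kappa}$. Call the dyadic intervals of length $w$ *windows*, and put $R=s^{-2\kappa}w^\alpha$. Then $R\ge8s$, and $p$ varies by at most $R/4$ on a window.

*(2) A frozen parameter.* Take a $w$-net of $Y\times\{|q|\le1/s\}$ whose cardinality is bounded by a power of $1/s$. Fix a net point $(y,q)$ and a window $I'$ with right end $t'$.

Define $H'$ by minimizing $h(y,u)+p\cdot u$ only over the union of the sets $\Omega(y,p')$ with $|p'-q|\le R$. Then $H'=H(y,\cdot)$ within distance $R$ of $q$. The supergradients of $H'$ lie in a set of diameter at most $o=o_R(y,q)$. Form $B'$ and $G'$ from $H'$.

The convolution of $H'$ with a Gaussian of standard deviation $v$ has derivatives of order $k=2,4$ bounded by $Co\,v^{1-k}$. Write $E_a$ for expectation given the past up to $a$, and put $v=(t-a)^\alpha$. Since $B'\ge0$, fact (iii) gives
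$$E_a|G'(p(t))|\le\frac{Co}{v},\qquad |E_aG'(p(t))|\le\frac{Co}v\min\Big(1,\frac{s^2}{v^2}\Big)\le\frac{Co}v\Big(\frac sv\Big)^\nu .$$
Both bounds are integrable in $t$. Hence, for every $a\in I'$,
$$
E_a\Big(\int_a^{t'}G'\Big)^2=2E_a\int_a^{t'}G'(p(t))\,E_t\Big[\int_t^{t'}G'\Big]dt\le Co^2w^{2-2\alpha}(s/w^\alpha)^\nu .
$$

Apply lemma (A1.1) with $k=\lceil s^{-\kappa}\rceil$, and use (2.4). Except with probability $2^{-k}$,
$$\Big|\int_{I'}G'(p(t))\,dt\Big|\le Cs^{-\kappa}\,o\,w^{1-\alpha}(s/w^\alpha)^{\nu/2}\le Cs^\kappa\,\frac wR\,o_R(y,q). \tag{2.5}$$
The exceptional probabilities, summed over net points, windows and dyadic $s\le s_0$, total at most $C\tau$. Assume from now on that (2.5) always holds.

*(3) An arbitrary path.* Fix $I$ and $y(\cdot)$, and put $F(s)=s^{-2}\int_IB(y(t),p(t);s)\,dt$. By (2.2)(c),
$$\int_Io_r(y(t),p(t))\,dt\le16\,r\,F(4r)\qquad(r>0). \tag{2.6}$$

On each window choose a net point $(y,q)$ nearest to the initial value of $(y(t),p(t))$. Throughout the window,
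$$|y(t)-y|\le2s^{1+\kappa/2}\le s,\qquad|p(t)-q|\le R/2 .$$
Thus $G'(p(t))=G(y,p(t))$ and $o_R(y,q)\le o_{2R}(y(t),p(t))$ there.

By (2.6), the right sides of (2.5), summed over the windows in $I$, total at most $Cs^\kappa F(8R)$. By (2.2)(d), replacing $y$ by $y(t)$ changes $G$ by at most $Cs^{\kappa/2-1}o_{2s}(y(t),p(t))$. The integral of this is at most $Cs^{\kappa/2}F(8s)$. Therefore
$$F(s)\le F(2s)+Cs^{\kappa/2}\,[F(8s)+F(8R)] .$$

Let $F^*(s)$ be the supremum of $F$ over powers of two not less than $s$. Monotonicity of $B$ gives $F(8R)\le4F^*(2s)$, so
$$F^*(s)\le(1+Cs^{\kappa/2})\,F^*(2s).$$
The product of these factors converges. By (2.2)(a), $F^*(2s_0)\le C\tau/s_0\le C\tau^{\kappa/(1+\kappa)}$. This proves the estimate for dyadic $s$, and monotonicity of $B$ extends it to all $s$. □

We return to the $h$ and $p$ of chapter 1. Say that $O(R,M,\gamma)$ holds if
$$\int_{t_j}^{t_{j+1}}B(t,z(t),p(t);s)\,dt\le\gamma s^2$$
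for every step, every $s>0$, and every Lipschitz path with $|z|,|\dot z|\le R$.

**Corollary (2.7).** *Let $R\ge1$ and $\gamma,\delta\in(0,1]$. For each power of two $M\ge(CR/\sigma\gamma\delta)^c$, the property $O(R,M,\gamma)$ holds with probability at least $1-\delta$.*

**Proof.** On $|z|\le R$, the function $h/\sigma$ satisfies (2.1) after $y$ is dilated by $CR/\sigma$. Apply (2.3) to it, with $L=CR^2/\sigma$ and $\tau=1/M$. In the original variables the bound is $C\tau^\theta s^2/\sigma$. □

## Chapter 3. THE FLOW OF EXTREMALS

**Lemma (3.1).** *Suppose $O(R,M,\gamma)$ holds and $\omega=CR^2(1/M+\gamma)\le1/2$. Along any path with $|z|,|\dot z|\le R$, the minimizer is unique almost everywhere. For two extremals obeying these bounds on a step $I$, and any $a,t\in I$, the difference $\Delta z$ satisfies*
$$|\Delta z(t)-\Delta z(a)|\le2\omega|\Delta z(a)|,\qquad\int_I|u-u'|\,dt\le|\Delta z(a)| .$$

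**Proof.** By (2.2)(b), $\int_I\operatorname{diam}\Omega(t,z(t),p(t))\,dt\le\gamma s$ for every $s>0$. This gives uniqueness of the minimizer.

Let $r=\sup_I|\Delta z|$, which we may suppose positive. The argument of (2.2)(c) gives $d(t,z,p,u')\le CRr\,|u-u'|$. Take $s=2CRr$ in (2.2)(b) and integrate:
$$\int_I|u-u'|\,dt\le CR\gamma r .$$
The right side of (1.1) is $CR$-Lipschitz in $(z,u)$. Hence $|\Delta z(t)-\Delta z(a)|\le\omega r$, and so $r\le2|\Delta z(a)|$. Both estimates follow. □

**Proof of Theorem (1.3).** By (2.7), almost surely every integer $R$ admits $M,\gamma$ satisfying the hypotheses of (3.1). This proves (a).

Extremals exist through every point by fact (ii), and they are bounded locally uniformly in that point. Applying (3.1) on successive steps proves (b). □

We shall also need the Weierstrass identity. Let $(\tilde x,\tilde\lambda,\tilde u)$ be an extremal and $(x,u)$ any trajectory-control pair, and put $\xi=x-\tilde x$. Then
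$$\ell^*(t,x,u)-\ell^*(t,\tilde x,\tilde u)+\frac d{dt}(\tilde\lambda\cdot\xi)=d(t,\tilde z,p,u)+E, \tag{3.2}$$
where
$$E=h(t,x,\tilde\lambda,u)-h(t,\tilde z,u)-h_x(t,\tilde z,\tilde u)\cdot\xi,\qquad|E|\le C(1+|\tilde\lambda|)\big(|\xi||u-\tilde u|+|\xi|^2\big).$$

An *arc* is an extremal on one step. The arc from $z=(x,\lambda)$ has end-point $z^+=(x^+,\lambda^+)$ and cost $a(z)=\int\ell^*$. For two arcs as in (3.1), integrating (3.2) gives
$$\big|a(z')-a(z)+\lambda^+\cdot(x'^+-x^+)-\lambda\cdot(x'-x)\big|\le CR\,|z'-z|^2 . \tag{3.3}$$

## Chapter 4. QUADRATIC GROWTH OF THE COST

The term $p\cdot u$ prevents a nearly optimal trajectory from oscillating about the optimal one. The term $b\cdot x$ then controls the finitely many averages that remain.

**Proof of Theorem (1.4).** We discard four events, each of probability at most $\delta/4$.

After the first we have $|b|\le\Lambda=C/\delta$. An optimal extremal $(\bar z,\bar u)$ then satisfies $|\bar z|,|\dot{\bar z}|\le R=C\Lambda$. After the next two we have
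$$O(R,M_1,1)\quad\text{and}\quad O(R,M_2,\gamma),\qquad\gamma=1/(C_1\Lambda^2M_1).$$
Here $C_1$ is a large constant and $M_2\ge C_1$. By (2.7), $M_1$ and $M_2$ can be taken deterministic and at most $(C/\sigma\delta)^c$.

*(1) Reduction to averages.* For any control $u$ put
$$e=J(u)-\eta,\qquad\xi=x-\bar x,\qquad X=\sup|\xi|,\qquad D=\int_0^1d(t,\bar z,p,u)\,dt .$$
Integrate (2.2)(b) and optimize in $s$. This gives $\|u-\bar u\|_1\le2\sqrt{M_1D}$, and $\int_I|u-\bar u|\le2\sqrt{\gamma D}$ on each of the $M_2$ steps.

Since $\bar\lambda(1)=\nabla\chi(\bar x(1))$, identity (3.2) gives $D\le e+C\Lambda(X\|u-\bar u\|_1+X^2)$. Hence
$$D\le2e+C\Lambda^2M_1X^2 . \tag{4.1}$$
If $C_1$ is large, the oscillation of $\xi$ on one of the $M_2$ steps is therefore at most
$$C\big(X/M_2+\sqrt{\gamma D}\big)\le X/2+C\sqrt e .$$

Choose smooth probability densities $\varphi_j$, compactly supported inside these steps, with $|\varphi_j''|\le CM_2^3$. Then
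$$X\le2\max_j\Big|\int\varphi_j\,\xi\,dt\Big|+C\sqrt e . \tag{4.2}$$

*(2) The averages.* Fix $j$ and a coordinate $i$. A constant multiple $g$ of the fractional integral of $\varphi_j''$ of order $3/2-\alpha$ satisfies
$$c_\alpha\int_0^t(t-r)^{\alpha-1/2}g(r)\,dr=\varphi_j(t),\qquad\|g\|_{L^2}\le CM_2^3 .$$
Project the Brownian motion underlying $b_i$ onto $g$. This writes $b=b'+\vartheta\varphi_je_i$, where $\vartheta$ is Gaussian, is independent of $(b',p)$, and has density at most $CM_2^3/\sigma$.

For fixed $(b',p)$, the value $\eta(\vartheta)$ is concave with slopes bounded by $C$. Thus $-\eta''$ is a positive measure of mass at most $C$. By the Hardy–Littlewood inequality, outside a set of $\vartheta$ of length $C/T$,
$$2\eta(\vartheta)-\eta(\vartheta+r)-\eta(\vartheta-r)\le Tr^2\quad\text{for all }r>0 .$$
Use $u$ as a competitor at one of $\vartheta\pm r$ and $\bar u$ at the other. We obtain $r|\int\varphi_j\xi_i|\le e+Tr^2$, and so $|\int\varphi_j\xi_i|\le2\sqrt{Te}$.

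With $T=CM_2^4/\sigma\delta$, this holds for all $i$, $j$ and $u$ outside the fourth event. Now (4.2) gives $X^2\le CTe$. Then (4.1) gives $\|u-\bar u\|_1^2\le C\Lambda^2M_1^2Te$. □

## Chapter 5. CONSTRUCTION OF A CONTROL AND A VERIFICATION FUNCTION

### §5.1 The Function Attached to an Arc

Let $C_0$ be a sufficiently large constant, computed from the bounds on the data. Fix $K\ge C_0$ and $\rho>0$. For the arc $(\tilde z,\tilde u)$ from $z$ on $[t_j,t_{j+1}]$, put
$$L=C_0(K+\sup|\tilde\lambda|),\qquad r(t,x)=\big(|x-\tilde x(t)|^2+\rho^2\big)^{1/2},$$
$$k(t,r)=Kr^2+\int_t^{t_{j+1}}\big[Lr^2+B(t',\tilde z(t'),p(t');Lr)\big]dt',$$
$$q_z(t,x)=\int_t^{t_{j+1}}\ell^*(t',\tilde x,\tilde u)\,dt'+\tilde\lambda(t)\cdot(x-\tilde x(t))-k(t,r(t,x)).$$

Let $r^*$ be the maximum of $r$ on $[t_j,t_{j+1}]\times A$. The arc is *accepted* if
$$k(t_j,r)\le\tfrac54Kr^2\quad\text{for }r=\rho,\,2\rho,\,4\rho,\dots,\quad r\le4r^*. \tag{5.1}$$

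**Lemma (5.2).** *For an accepted arc, $q_z(t,x(t))+\int^t\ell^*$ is non-decreasing on the step along every trajectory in $A$. Moreover $k(t,r)\le2Kr^2$ for $\rho\le r\le2r^*$.*

**Proof.** The function $k-Kr^2$ increases with $r$ and decreases with $t$, so (5.1) gives the last assertion. Convexity in $r$ then bounds the slopes of $k$ by $8Kr$ for $\rho\le r\le r^*$.

Along a trajectory, $|\dot r|\le C(r+|u-\tilde u|)$. By (3.2) and the choice of $L$, almost everywhere
$$\frac d{dt}q_z+\ell^*\ge d(t,\tilde z,p,u)+B(t,\tilde z,p;Lr)-Lr\,|u-\tilde u| .$$
The right side is non-negative by (2.2)(b). □

### §5.2 The Algorithm

A *run* has three parameters $K\ge C_0$, $M$ and $N$, all powers of two. Let $\rho$ be the largest power of two with $N\rho^2\le\varepsilon$. Write
$$\operatorname{Grid}(\hat z,r)=\hat z+(r/N)\{-N,\dots,N\}^{2n}.$$

**The control.** Given points $z^0,\dots,z^{M-1}$, follow the arc from $z^j$ on the $j$-th step. Let $z^{j+1}_-$ be its end-point, and put $x^0_-=x_0$. The defects of this chain are
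$$g_0=|x^0-x_0|,\qquad g_j=|z^j-z^j_-|\ \ (0<j<M),\qquad g_M=|\lambda^M_--\nabla\chi(x^M_-)| .$$
Define
$$\Pi_0=\chi(x^M_-)+\sum_{j<M}\big[a(z^j)+\lambda^j\cdot(x^j_--x^j)\big],\qquad\Pi=\Pi_0+M^2\sum_{j\le M}g_j^2 .$$

Start with $\hat z^j=0$ and $r=K^2$. Minimize $\Pi$ over $z^j\in\operatorname{Grid}(\hat z^j,r)$; this is a shortest path problem with $M$ layers. Take the minimizers as the new $\hat z^j$ and halve $r$. Stop when $r=\rho$. The control $u$ is the concatenation of the controls of the last chain.

**The verification function.** For each $j$, subdivide $A$ dyadically until every cube satisfies
$$\operatorname{diam}Q\le\big(\operatorname{dist}(Q,\hat x^j)+\rho\big)/N,$$
where $\hat x^M$ is the final state of the last chain. This gives a family $\mathcal Q_j$ of at most $(CN)^n\log(CN/\rho)$ cubes.

Let $\mathcal W_M$ consist of the functions
$$v\mapsto\chi(x_Q)+\nabla\chi(x_Q)\cdot(v-x_Q)-2K|v-x_Q|^2,$$
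where $x_Q$ is the centre of $Q\in\mathcal Q_M$. They lie below $\chi$.

For $j=M-1,\dots,0$, take the accepted arcs from the points of $\operatorname{Grid}(\hat z^j,r)$, for $r=\rho,2\rho,\dots,4K^2$. If there are none, abandon the run. For each such $z=(x,\lambda)$ put
$$c_z=\min_{Q\in\mathcal Q_{j+1}}\ \max_{w\in\mathcal W_{j+1}}\ \min_{v\in Q}\,\big[w(v)-q_z(t_{j+1},v)\big],$$
$$w_z(v)=c_z+a(z)+\lambda\cdot(v-x)-2K\big(|v-x|^2+\rho^2\big).$$
Let $\mathcal W_j=\{w_z\}$. The function in square brackets is concave, so only the vertices of $Q$ need be examined.

Finally set
$$\psi(t,\cdot)=\max_z\,[c_z+q_z(t,\cdot)]\quad(t_j\le t<t_{j+1}),\qquad\psi(1,\cdot)=\max\mathcal W_M .$$
By the definition of $c_z$ and by (5.2), $\psi(t_j-,\cdot)\le\max\mathcal W_j\le\psi(t_j,\cdot)$ on $A$. Hence **every completed run produces a verification function.**

**Stopping.** For $S=2,4,8,\dots$, perform all runs with $K,M,N\le S$. Stop as soon as $J(u)-\psi(0,x_0)\le\varepsilon$.

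In the rest of this chapter, $P$ denotes quantities bounded by a fixed power of $CK$. They do not depend on $M$, $N$, $\gamma$ or $\rho$.

**Proposition (5.3).** *Suppose that $|b|\le\Lambda$ and that the inequality of (1.4) holds with constant $K_0$, where $\Lambda,K_0\ge1$. Suppose also that $O(CK^2,M,\gamma)$ holds and that, for suitable $C$ and $P$,*
$$K\ge C\Lambda^2K_0,\qquad M\ge P,\qquad\gamma\le1/P,\qquad N\ge PM^2 .$$
*Then the run meets the stopping test.*

The proof occupies the next two sections. All arcs in the run have $|z|,|\dot z|\le CK^2$. Thus (3.1) and (3.3) apply, with $\omega\le1/P$. Every arc is accepted, because $L/M+\gamma L^2\le K/8$. We write $\bar z^j=\bar z(t_j)$ for the optimal extremal.

### §5.3 Accuracy of the Control

Take any chain considered in the run, with control $u$ and total defect $G=\sum g_j$. The true trajectory $x(\cdot)$ of $u$ from $x_0$ stays within $CG$ of the arcs.

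Apply (3.2) on each step, with the arc as the reference extremal. The two controls coincide, so $d=0$ and $|E|\le PG^2$. At an interior junction the boundary terms combine to
$$(\lambda^j_--\lambda^j)\cdot(x(t_j)-x^j_-)-\lambda^j\cdot(x^j_--x^j).$$
The first term is at most $Cg_jG$ in size. Expanding $\chi$ at $x^M_-$, we find $|J(u)-\Pi_0|\le PG^2$. Since $M^2\sum g_j^2\ge MG^2/2$,
$$J(u)+G^2\le\Pi . \tag{5.4}$$

Suppose that $|\hat z^j-\bar z^j|\le r$ for all $j$, as is true initially. Round each $\bar z^j$ to the grid, with error at most $\varsigma=Cr/N$. The defects of this chain are at most $C\varsigma$, and summing (3.3) gives $\Pi_0\le\eta+PM\varsigma^2$. The minimizing chain therefore has
$$\Pi\le\eta+e,\qquad e=PM^3r^2/N^2 .$$
By (5.4) and quadratic growth, $G\le\sqrt e$ and $\|u-\bar u\|_1\le\sqrt{K_0e}$.

Apply Gronwall's inequality forwards to the state, and then backwards to the costate. In both cases the exponential factor involves only the bound on $f_x$. We obtain
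$$|z^j-\bar z^j|\le P\big(G+\|u-\bar u\|_1\big)\le PM^{3/2}r/N\le r/2,$$
and the same bound for the final state.

The supposition thus persists from round to round. At the end,
$$|\hat z^j-\bar z^j|\le\rho\ \ (j<M),\qquad|\hat x^M-\bar x^M|\le\rho,\qquad J(u)\le\eta+\rho^2 . \tag{5.5}$$

### §5.4 Accuracy of the Lower Bound

We first construct comparison functions. They are not computed by the algorithm.

Let $J(x',u)$ be the cost of $u$ from the initial state $x'$, and $x(\cdot)$ its trajectory. The Hessian of $J$ in $x'$ is bounded by $C\Lambda$. Its gradient at $x_0$ differs from $\bar\lambda^0$ by at most $C\Lambda\|u-\bar u\|_1$. Also $\sup|x-\bar x|\le C(|x'-x_0|+\|u-\bar u\|_1)$. Quadratic growth therefore gives, with $K_1=C\Lambda^2K_0$,
$$J(x',u)\ge\eta+\bar\lambda^0\cdot(x'-x_0)-K_1|x'-x_0|^2+\sup|x-\bar x|^2/K_1 . \tag{5.6}$$

Put $\mu=1/(K_1(M+1))$ and
$$U_j(v)=\sup\Big\{\eta+\bar\lambda^0\cdot(x(0)-x_0)-K_1|x(0)-x_0|^2-\int_0^{t_j}\ell^*+\mu\sum_{i<j}|x(t_i)-\bar x^i|^2\Big\},$$
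the supremum being over all trajectory-control pairs with $x(t_j)=v$. Then $U_0(x_0)=\eta$. By concatenation and (5.6), every pair satisfies
$$
\begin{aligned}
U_j(x(t_j))+\mu|x(t_j)-\bar x^j|^2&\le\int_{t_j}^{t_{j+1}}\ell^*+U_{j+1}(x(t_{j+1})),\\
U_M(v)+\mu|v-\bar x^M|^2&\le\chi(v).
\end{aligned}\tag{5.7}
$$

We work in a fixed large ball about $A$. For each control, the expression in braces has gradient and Hessian in $v$ bounded there by $CK_1$. So we may assume that $U_j$ is $K$-Lipschitz and that $U_j+\frac K2|\cdot|^2$ is convex.

By (5.7), $U_j$ lies below the cost of following $\bar u$ from $(t_j,v)$, with equality at $\bar x^j$. That cost has gradient $\bar\lambda^j$ at $\bar x^j$ and Hessian bounded by $C\Lambda$. Hence
$$|U_j(v)-U_j(\bar x^j)-\bar\lambda^j\cdot(v-\bar x^j)|\le K|v-\bar x^j|^2 .$$
Testing the subgradient inequality at distance $|v-\bar x^j|$ from $v$ gives
$$|\lambda-\bar\lambda^j|\le CK|v-\bar x^j|\quad\text{for }\lambda\in\partial U_j(v). \tag{5.8}$$

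**Lemma (5.9).** *For each $Q\in\mathcal Q_j$, some $w\in\mathcal W_j$ satisfies $w\ge U_j-e_j$ on $Q$, where $e_j=3K(M+1-j)\rho^2$.*

**Proof.** We use descending induction, with $e_{M+1}=0$. Let $x$ be the centre of $Q$, and put $D=|x-\bar x^j|+\rho$. By (5.5), $\operatorname{diam}Q\le2D/N$.

It suffices to find $w\in\mathcal W_j$ with $|\nabla w-\bar\lambda^j|\le PD$ on $Q$ and
$$w(x)\ge U_j(x)+\mu|x-\bar x^j|^2-PD^2/N-e_{j+1}-2K\rho^2 . \tag{5.10}$$
Indeed, (5.8) then shows that $w-U_j$ varies by at most $PD^2/N$ on $Q$. Since $N\ge PM^2$, the two terms $PD^2/N$ together are at most $\mu(|x-\bar x^j|^2+\rho^2)$. The lemma follows.

For $j=M$, take the function attached to $Q$ and use (5.7).

For $j<M$, minimize $\int_{t_j}^{t_{j+1}}\ell^*+U_{j+1}(x(t_{j+1}))$ from $(t_j,x)$. By fact (i), the solution is an arc from some $z=(x,\lambda)$ with $\lambda^+\in\partial U_{j+1}(x^+)$. In particular $|z|\le CK\le K^2$. By (5.8) and (3.1),
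$$|z^+-\bar z^{j+1}|\le CK|x^+-\bar x^{j+1}|\le CK\big(D+2\omega|z^+-\bar z^{j+1}|\big).$$
As $\omega\le1/P$, this gives $|z-\bar z^j|\le PD$. One of the grid points $z'$ therefore lies within $\varsigma=PD/N$ of $z$, and $|z'^+-z^+|\le2\varsigma$.

For $v\in A$ we have
$$U_{j+1}(v)\ge U_{j+1}(x^+)+\lambda^+\cdot(v-x^+)-\tfrac K2|v-x^+|^2,$$
$$q_{z'}(t_{j+1},v)\le\lambda'^+\cdot(v-x'^+)-K|v-x'^+|^2 .$$
Subtract, complete the square in $v$, and use the induction hypothesis:
$$c_{z'}\ge U_{j+1}(x^+)+\lambda^+\cdot(x'^+-x^+)-P\varsigma^2-e_{j+1}.$$
Now (3.3) yields
$$w_{z'}(x)\ge a(z)+U_{j+1}(x^+)-P\varsigma^2-e_{j+1}-2K\rho^2 .$$
With (5.7), this is (5.10). The gradient $\lambda'-4K(v-x')$ of $w_{z'}$ is within $PD$ of $\bar\lambda^j$ on $Q$, as required. □

The lemma gives $\psi(0,x_0)\ge\eta-3K(M+1)\rho^2$. Together with (5.5), this shows that $J(u)-\psi(0,x_0)\le N\rho^2\le\varepsilon$. Proposition (5.3) is proved. □

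### §5.5 Completion of the Proof of Theorem (1.5)

Discard three events, each of probability at most $\delta/3$.

First, bound the $C^{\alpha/2}$ norm of $(b,p)$ by $\Lambda=C/\delta$. Next, obtain $K_0$ from (1.4), and choose $K$ and $\gamma$ as in (5.3). Lastly, choose $M$ by (2.7), and then $N$. These numbers are deterministic and independent of $\varepsilon$, and $K,M,N\le(C/\sigma\delta)^c$.

The algorithm therefore stops with $S\le(C/\sigma\delta)^c$. Since $\delta$ is arbitrary, it stops almost surely.

A run with parameters at most $S$ uses at most $(CS)^{2n+2}\log(2/\varepsilon)$ arcs and cubes. Each $c_z$ requires one pass through the pairs $(Q,w)$. Summing over the runs proves (a). Part (b) is proved in Appendix 2. □

## Chapter 6. DISCUSSION

### §6.1 Two Examples

The first example is the usual hidden minimum argument.

**Proposition (6.1).** *Take $f=u$, $\Omega=[-1,1]^n$, $\ell=0$, $\chi=0$ and $x_0=0$. Put $\Sigma=\sup(|b|+|p|)$. Consider a deterministic method which learns about $\chi$ only by evaluating it and its derivatives, and whose lower bounds are valid for all $\chi$ of $C^2$ norm at most one. If $\Sigma+\varepsilon$ is small, the method needs at least $C^{-1}(\Sigma+\varepsilon)^{-n/2}$ evaluations to give a bound within $\varepsilon$ of $\eta$.*

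**Proof.** The bound returned is at least $-C\Sigma-\varepsilon$. If fewer than $k^n$ points were used, one of the $k^n$ equal subcubes of $[-1,1]^n$ has none in its interior. Place there a depression of $\chi$ of depth $C^{-1}k^{-2}$. The method returns the same bound, but the value is now at most $C\Sigma-C^{-1}k^{-2}$. Hence $k^{-2}\le C(\Sigma+\varepsilon)$. □

With $\sigma=0$ this gives $\varepsilon^{-n/2}$. With $\varepsilon\le\sigma$, it shows that the exponent of $\sigma$ in (1.5) must be proportional to $n$.

The second example shows that theorem (1.3) does not extend to small Lipschitz perturbations. Take
$$\dot x=u\in\{-1,1\}^2,\qquad\ell=x_1u_2-x_2u_1,$$
with $\ell$ cut off for large $x$. The coefficients of $u_1$ and $u_2$ in $h+p\cdot u$ are $\lambda_1-x_2+p_1$ and $\lambda_2+x_1+p_2$. For Lipschitz $p$, their derivatives are
$$-2u_2-b_1+\dot p_1\qquad\text{and}\qquad2u_1-b_2+\dot p_2 .$$
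Whenever $|\dot p_i-b_i|<2$, a relaxed control keeps both coefficients at zero. Along this extremal every point of $\Omega$ is a minimizer at all times.

### §6.2 Conclusions

For typical costs of the kind considered, a verification function of accuracy $\varepsilon$ needs only $O(\log(1/\varepsilon))$ pieces, and it can be found together with the control. This answers the question of [Lew, §14.3] for these problems.

The results concern the perturbed problem. Its value differs from the original value by an amount of order $\sigma$, so by (6.1) they cannot accelerate every prescribed problem. The factor $Z$ also remains exponential in $n$.

Terminal and state constraints have not been treated. The first introduce abnormal extremals, on which a change of cost has no effect. The second produce costates that need not be Lipschitz, so that proposition (2.3) no longer applies.

## Appendix 1

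The following is a standard form of the John–Nirenberg inequality.

**Lemma (A1.1).** *Let $X$ be adapted and uniformly Lipschitz on $[a_0,a_1]$, with $X_{a_0}=0$. Suppose that $E_a|X_{a_1}-X_a|\le\beta$ for each $a$. Then $\Pr(|X_{a_1}|>4k\beta)\le2^{-k}$ for $k=1,2,\dots$*

**Proof.** We may suppose $\beta>0$. Approximating a stopping time from above by finitely valued ones extends the hypothesis to stopping times. Hence $E_S|X_T-X_S|\le2\beta$ for stopping times $S\le T$.

After any stopping time, the conditional probability that $X$ moves a further distance $4\beta$ is therefore at most $1/2$. The event in question requires $k$ successive such moves. □

## Appendix 2

**Proof of Theorem (1.5)(b).** Let $\Lambda\ge1$ bound the supplied Hölder norm. Replace each arc by its Euler polygon of mesh $\Delta$, holding the control at a minimizer for the left node. Freeze $B$ and $\ell^*$ at that node as well. Take for $\Delta$ the largest power of two such that $\Delta\le1/M$ and
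$$\zeta=\Lambda\Delta^{\alpha/2}\le\rho^2/N^4 .$$
Here $P$ denotes powers of $CK\Lambda$, computable from the bounds on the data.

*Validity.* The polygon satisfies (1.1) up to $P\zeta$, and its control has $d\le P\zeta$. The frozen integrands are within $P\zeta$ of the true ones, and the frozen $B$ is still convex and monotone in $s$.

Lemma (2.2)(b) does not require either control to be a minimizer. The proof of (5.2) therefore gives $\frac d{dt}q_z+\ell^*\ge-P\zeta$ in $A$. Subtract $P\zeta(t_{j+1}-t)$ from $q_z$, and $P\zeta/M$ from $a(z)$. Every completed run again produces a verification function.

Euler's method also gives $J(u)$ within $P\zeta$. This allowance is added in the stopping test.

*Success.* Assume the hypotheses of (5.3). Let $(z,u)$ be the exact arc and $(z',u')$ the polygon with the same initial point, and put $r=\sup|z-z'|$.

The control $u'(t)$ is an exact minimizer at the preceding node. Hence
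$$d(t,z,p,u')\le CK^2(r+P\zeta)\,|u-u'| .$$
The proof of (3.1) now gives $r\le\omega r+P\zeta$. End-points, costs and controls (in $L^1$) are thus within $P\zeta$ of the exact ones. The test (5.1) is still passed, since $O$ applies to polygons as well.

The value of $\Pi$ on any chain changes by at most $PM^3\zeta\le\rho^2/N^2$. This is absorbed in the quantity $e$ of §5.3. The right side of (5.10) changes by at most $P\zeta$, which is absorbed in $PD^2/N$. The cost of the returned control changes by at most $PM\zeta$. The stopping test is therefore met.

*Work.* We have $1/\Delta\le(CS\Lambda)^c\varepsilon^{-2/\alpha}$, and each node requires $O(\log(CS\Lambda/\varepsilon))$ evaluations of $H$. Multiplying by the number of arcs in (a) gives the stated bound. □
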